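# False Alarms of an Adaptive Bloom Filter under Interleaved Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— An adaptive Bloom filter for elephant detection hashes each flow to $d\ge 2$ of $m$ counters. Each packet increments one smallest counter, and all nonzero counters are decremented when their proportion reaches $r$. We ask which traffic makes the counters reach their capacity $C$ when flows are interleaved in an arbitrary order. Hashing is ideal and independent of this order, and ties are broken at random. If every flow has at most $s$ packets among any $w\lceil rm\rceil$ consecutive ones, the rate $s/w$ has a critical value. Above it, no capacity makes the worst-case alarm probability vanish. Below it, this probability is at most $\exp(-\theta^{C+o(C)})$, as $m$ and then $C$ tend to infinity, for an explicit $\theta>1$ which does not depend on $r$. The constant $\theta$ is exact for mice of bounded size and, under an arithmetic condition which holds when $s\le d$, for persistent flows. The critical rate equals $d-1$ if and only if $r\le 1/d$.**

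## I. Introduction

A router which looks for large flows, or elephants, cannot keep one counter per flow. Estan and Varghese [2] proposed to share counters by hashing. In the version of Chabchoub, Fricker and Mohamed [1], a packet increments one smallest counter among the $d$ counters of its flow. An alarm is raised when these counters all reach $C=K/d$, where $K$ is the size of an elephant. Whenever a proportion $r$ of the counters is nonzero, the filter is *refreshed*: each nonzero counter is decreased by one.

The analysis in [1], like that of [3] for $d=1$, treats a small flow, or mouse, as a single arrival. Each arrival then makes fresh random choices, as in the supermarket model. The packets of a real flow return to the same counters, whose values they have already influenced. They also influence the refreshment times. This leads to our question: *if flows may interleave in any order, how fast may they send without filling the counters, and how rare are the alarms that they cause?*

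With fresh choices, doubly exponential tails are classical [4], [5]. Cole *et al.* [6] and Vöcking [7] allow a ball to return with the same choices, but their deletions are fixed in advance, whereas ours depend on the hashing. The closest work is by Agrawal, Kuszmaul, Wang and Zhao [8], who study repeated requests to queues with a fixed service clock. For sufficiently large constant $d$ and service rate, they obtain polynomially small rejection rates with buffers of order $\log m$ under the shortest-queue rule. They reach order $\log\log m$ with a different algorithm. Fusy and Kucherov [9] find a phase transition for a filter which increments all tied counters, under uniform traffic and without refreshment. Their threshold is that of peelability. Ours comes from the densest subgraph problem of Hajek [10] and Anantharam and Salez [11].

We determine the critical rate of the adaptive filter and bound the alarm probability at all lower rates. The doubly exponential constant is exact in two main cases: mice of bounded size, and flows with at most $d$ packets per window. The proof also applies to queues with a fixed clock. With two choices and two services per step, the shortest-queue rule needs buffers of $(1+o(1))\log\log m/\log\varphi$ to reach rejection probability $m^{-1+o(1)}$, where $\varphi$ is the golden ratio.

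Several tools are borrowed. These are monotonicity of the min-rule [12], counters frozen at infinity [9], exponential potentials [13], witness structures [6], [7], and the use of convexity to identify worst-case flow rates [14]. Three further ideas drive the upper bound. The adaptive refreshments lag behind a fixed clock by a bounded amount. A sharp inequality limits what one flow can add to a potential. Finally, the dependence between flows is handled by adding many independent copies of each of them to a single filter.

Section II states the result and proves the upper bound. Section III constructs a traffic which attains it. Section IV discusses the choice of parameters and the clocked model.

## II. The urn and ball model with flows

### A. Description of the model

Fix $d\ge2$ and $0<r<1$, and put $R=\lceil rm\rceil$. A *traffic* is a deterministic sequence of packets, each labelled by its flow. Each flow $f$ receives an independent uniform $d$-tuple $e_f$ of distinct counters. The flows thus form a hypergraph on the counters. Each packet carries an independent uniform priority order on the $d$ positions, which breaks ties.

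The filter starts empty. A packet increments its first smallest counter, unless this counter equals $C$, in which case the packet is *rejected*. The packet raises an *alarm* if all its counters then equal $C$. If $R$ counters are now nonzero, each of them is decreased by one. A refreshment thus removes exactly $R$ units, and we call $R$ consecutive packets a *period*.

Let $s,w$ be positive integers. In an *$(s,w)$-traffic*, each flow has at most $s$ packets among any $wR$ consecutive ones. We also allow $w=\infty$, which means that all flows are mice of size at most $s$. Let $p_m(C)$ be the supremum, over all $(s,w)$-traffics and all their packets, of the probability that the packet raises an alarm.

The letter $\kappa$ denotes constants which may change from line to line. They never depend on $m$, $C$ or the traffic.

### B. The critical rate

Take $\lceil cm\rceil$ flows and let $e(A)$ be the number of them contained in a set $A$ of counters. Define

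$$D_m(c,x)=\max_A\,\big(e(A)-x|A|\big),\qquad \varrho(c)=\inf\{x>0:\ \mathbb E D_m(c,x)=o(m)\}.$$

For $d=2$, this is the limiting maximum subgraph density determined in [11].

*Proposition 1:* The function $\sigma\mapsto\sigma\varrho(r/\sigma)$ is continuous and strictly increasing, and equals $1$ at a unique point $\sigma^*\in(0,d-1]$. Moreover, $\sigma^*=d-1$ if and only if $r\le1/d$.

*Proof:* Clearly $\varrho$ is nondecreasing. The variable $e(A)$ is binomial with mean at most $\lceil cm\rceil(|A|/m)^d$. Given $\varepsilon>0$ and $c$ large, Chernoff's inequality and a union bound give $e(A)\le(1+\varepsilon)c|A|$ for all $A$, with high probability. Hence $\varrho$ is finite and $\limsup_{c\to\infty}\varrho(c)/c\le1$. For each $k$ there are linearly many tree components with $k$ edges and $(d-1)k+1$ vertices, so $\varrho\ge1/(d-1)$.

Let $0<x<\varrho(c)$ and let $A$ attain $D_m(c,x)$, so that $e(A)\ge x|A|$. Keep each edge with probability $p<1$, and delete from $A$ the vertices which lie in no remaining edge inside $A$. By Jensen's inequality, and because $(1-(1-p)^{dy})/y$ decreases in $y$, the expected number of vertices left is at most $e(A)(1-(1-p)^{dx})/x$. The expected number of edges left is $p\,e(A)$, and $e(A)\ge D_m(c,x)$. Therefore

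$$\varrho(pc)\ge\frac{px}{1-(1-p)^{dx}}.$$

Letting $x\uparrow\varrho(c)$ shows that $\varrho(c)/c$ is strictly decreasing. Since $\varrho$ is nondecreasing, it is continuous. This proves the first assertion.

It remains to show that $\varrho(c)=1/(d-1)$ exactly when $c\le c_0=1/(d(d-1))$. We use the classical component structure [15], [16]. If $c<c_0$, all but $o(m)$ edges lie in tree components. This gives equality, which extends to $c_0$ by continuity. If $c>c_0$, the giant component has asymptotically $(1-e^{-t})m$ vertices and $c(1-e^{-dt})m$ edges, where $t>0$ solves $t=cd(1-e^{-(d-1)t})$. Its density exceeds $1/(d-1)$ because, by Chebyshev's integral inequality,

$$t\int_0^te^{-dy}dy>\int_0^te^{-y}dy\int_0^te^{-(d-1)y}dy.\qquad∎$$

### C. The main result

Let $a_1\le\dots\le a_d$ be the integers with sum $s+d-1$ which differ by at most one. When $s<(d-1)w$, let $\theta=\theta(s,w)$ be the root larger than $1$ of

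$$\sum_{i=1}^d\theta^{-a_i}=1+(d-1)\theta^{-w-1}.\tag{1}$$

The last term is zero when $w=\infty$, and the root is then clearly unique. For finite $w$ we have $a_i\le w+1$, so Descartes' rule allows at most two positive roots. One of them is $1$. The left side is larger just above $1$ and smaller at infinity. In both cases, it is the larger side on $(1,\theta)$ and the smaller one on $(\theta,\infty)$.

The lower bound uses the following condition.

**(A)** Either $w=\infty$, or each $w+1-a_i$ is a possibly empty sum of terms from $\{a_1,\dots,a_d\}$, with repetitions allowed.

Condition (A) holds whenever $s\le d$, since then $a_1=1$. It also holds for all large $w$ if $s\not\equiv1\pmod d$.

*Theorem 1:* Fix $d,r,s,w$ and $0<\varepsilon<1$.

1. If $s/w<\sigma^*$, there is $\kappa$ such that, for $\kappa\le C\le\sqrt{\log m}$,
$$p_m(C)\le\exp\big(-\theta^{(1-\varepsilon)C}\big)+\kappa C^2/m.$$
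2. If $s/w<\sigma^*$ and (A) holds, there is $\kappa$ such that, for $\kappa\le C\le\sqrt{\log m}$,
$$p_m(C)\ge\exp\big(-\theta^{(1+\varepsilon)C}\big)-\kappa/m.$$
3. If $s/w>\sigma^*$, then $\limsup_{m\to\infty}\inf_{C}p_m(C)>0$.

In particular, suppose that $s/w<\sigma^*$, that (A) holds and that $C\sim c\log\log m$ with $c>0$. Then $p_m(C)=m^{-o(1)}$ if $c<1/\log\theta$, and $p_m(C)\le m^{-1+o(1)}$ if $c>1/\log\theta$.

*Proof of part 3:* In the *cyclic traffic*, $F=\lceil wR/s\rceil$ flows take turns to send bursts of $s$ packets. It is an $(s,w)$-traffic. Its first $j$ rounds cause at most $j(w+s/R)$ refreshments. So, for any $A$, they cause at least

$$js\,e(A)-|A|\big(C+j(w+s/R)\big)$$

rejections. Maximize over $A$, take expectations, divide by $jsF$ and let $j\to\infty$. This gives, uniformly in $C$,

$$p_m(C)\ge\big(\mathbb ED_m(rw/s,w/s)-\kappa\big)/F.$$

The hypothesis says that $w/s<\varrho(rw/s)$, and the result follows. ∎

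For part 1 it suffices to treat finite $w$. Indeed, an $(s,\infty)$-traffic is an $(s,w)$-traffic for every $w$, and $\theta(s,w)\to\theta(s,\infty)$.

### D. Comparison with a periodic filter

For the rest of Section II, $w$ is finite, $s/w<\sigma^*$, and the priorities are fixed. We take $C$ large with $C\le\sqrt{\log m}$, so that $e^{O(C)}=m^{o(1)}$.

Cut the traffic into *blocks* of $wR$ packets and put $\lambda=rw$. A block has at most $\lambda m+w$ packets, and at most $s$ from each flow. By hypothesis we can choose $x,x'$ with

$$\frac{s}{d-1}\le s\varrho(\lambda/s)<x<x'<w.\tag{2}$$

The *periodic filter* processes the packets by the min-rule and replaces each value $z$ by $(z-w)^+$ between blocks. Values at the end of a block are taken before this operation.

*Lemma 1:* Without a capacity, the action of a packet preserves the coordinatewise order on $(\mathbb Z\cup\{\infty\})^m$ and commutes with the addition of a constant.

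*Proof:* Let $z\le z'$, and suppose that the packet increments $u$ in $z$, with $z_u=z'_u$. Then $u$ is also its first smallest counter in $z'$. The second assertion is clear. ∎

Let $W(A)$ be the number of packets of a block whose counters all lie in $A$. Fix $\xi>0$ with $s(1+\xi)\le(d-1)x$. Call the block *good* if

$$W(A)\le x|A|\quad\text{for all }A,\tag{3}$$

$$\sum_f(|e_f\cap A|-1)^+\le(1+\xi)|A|\quad\text{whenever }|A|\le\eta m,\tag{4}$$

where the sum is over the flows of the block.

*Lemma 2:* For $\eta>0$ small enough, each block is good with probability at least $1-\kappa/m$.

*Proof:* If $|A|=k$, then

$$\mathbb E\,(m/k)^{(|e_f\cap A|-1)^+}\le1+\sum_{j\ge2}\binom dj(k/m)^j(m/k)^{j-1}\le1+2^dk/m.$$

By Markov's inequality and $\binom mk\le(em/k)^k$, inequality (4) fails at size $k$ with probability at most $\kappa^k(k/m)^{\lfloor\xi k\rfloor+1}$. For small $\eta$, the sum over $k\le\eta m$ is $O(1/m)$. Moreover, (4) implies (3) for these sizes.

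For larger sets, take $s\varrho(\lambda/s)<x_0<x$ and put $D=\max_A(W(A)-x_0|A|)$. The mean of $D$ is a convex, symmetric, nondecreasing function of the packet counts $n_f$ of the flows. An extreme point of $\{0\le n_f\le s,\ \sum n_f\le\lambda m+w\}$ has at most $\lambda m/s+\kappa$ nonzero coordinates. Hence

$$\mathbb ED\le s\,\mathbb ED_m(\lambda/s,x_0/s)+\kappa=o(m).$$

Changing $e_f$ changes $D$ by at most $n_f$, and $\sum n_f^2=O(m)$. By the bounded differences inequality, $D\le(x-x_0)\eta m$ except with exponentially small probability. This gives (3) for $|A|>\eta m$. ∎

Since $x'<w$, we can fix $q_0>1$ with $q_0^{-w}<1-x'(q_0-1)$.

*Lemma 3:* There is $\mu<1$ with the following property. Let $B$ be a set such that, in every block,

$$W(A\cup B)-W(B)\le x'|A|\quad\text{for all }A\text{ disjoint from }B.\tag{5}$$

Run the periodic filter without a capacity, starting from $\infty$ on $B$ and from a constant $h\ge0$ elsewhere. Then its values $y$ at the end of block $i$ satisfy

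$$\sum_{u\notin B}q_0^{y_u}\le\kappa m(1+\mu^iq_0^h).$$

*Proof:* Call this sum $\Phi_i$. A packet of a flow $f$ not contained in $B$ increases the sum by at most $(q_0-1)\min_{u\in e_f\setminus B}q_0^{y_u}$. Integrate (5) over the sets $A=\{u\notin B:q_0^{y_u}>t\}$. This bounds the total increase in the block by $(q_0-1)x'\Phi_i$. Therefore

$$\big(1-x'(q_0-1)\big)\Phi_i\le q_0^{-w}\Phi_{i-1}+m,$$

with right side $mq_0^h$ when $i=1$. Iteration concludes the proof. ∎

We now return to the adaptive filter, whose values are denoted by $X$.

*Lemma 4:* There is a constant $\Delta$ such that, from any state, the adaptive filter is refreshed at least $kw-\Delta$ times during any $k\le C^3$ consecutive full blocks satisfying (3).

*Proof:* Let $\nu$ count the refreshments since the first of these blocks began, and put $Y=X+\nu$. Then $\nu=\min Y$. A packet acts on $Y$ by the min-rule, followed by truncation at $\nu+C$. All coordinates below the $R$th largest are then raised to that value. These operations are monotone, so we may start from the empty filter.

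The *level* of an accepted packet is the value of $Y$ which it produces. Each level receives at most $R$ packets, since the counters concerned remain nonzero until $\nu$ reaches that level.

Let $Z^0$ be the periodic filter without a capacity, started empty. During block $j$ we have $\nu\le jw$, and Lemma 1 gives inductively $Y\le Z^0+jw$. By Lemma 3 with $B=\emptyset$, there is a constant $\kappa_1$ with $\sum_u Z^0_u\le\kappa_1m$ at all times. So at most $\kappa_1m$ packets of the first $j$ blocks have level above $jw$.

Choose an integer $b>(\kappa_1+1)/((w-x)r)$ and put $\Delta=bw$. We use induction on $k$, the case $k\le b$ being trivial. The induction hypothesis gives $X\le Z^0+w+\Delta$ throughout the first $k$ blocks. By Lemma 3 and (3), these blocks contain at most $\kappa C^3q_0^{w+\Delta-C}m\le m$ rejections.

Put $j=k-b$ and suppose that $\nu<jw$ at the end of block $k$. Let $A$ be the set of nonzero counters at that time, so that $|A|<R$. By (3), at least $b(w-x)R$ packets of the last $b$ blocks have a counter outside $A$. Each of them is rejected or has level at most $\nu+1\le jw$. The levels $1,\dots,jw$ therefore receive at least

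$$jwR-\kappa_1m+b(w-x)R-m>jwR$$

packets, a contradiction. ∎

Fix a packet, of flow $f_0$, and put $T=C^2$. Consider the $2T$ blocks ending with the block of this packet, adding empty blocks before time zero if necessary. Let $Z$ be the periodic filter with capacity $C$, run on these blocks from the constant state $C$. If the blocks are good, then

$$X\le Z+w+\Delta.\tag{6}$$

To see this, start a backlog $c$ at zero when the first real block among them begins. Add $w$ to it between blocks, and replace it by $(c-1)^+$ at each adaptive refreshment. Every operation preserves $X\le Z+c$. If $c$ has been increased $k\ge1$ times since it was last zero, then $k-1$ full blocks have elapsed. Lemma 4 gives $c\le kw-((k-1)w-\Delta)$, which proves (6).

### E. A high counter requires a large cluster

Fix $1<q<\theta$. Equation (1) enters through the next lemma.

*Lemma 5:* There is $\chi<1-q^{-w}$ with the following property. Let $y$ be the state of $Z$ at the end of a block. For every flow $f$ and every $v\in e_f$, the packets of $f$ in this block increase $\sum_uq^{Z_u}$ by at most

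$$\chi\sum_{u\in e_f\setminus\{v\}}q^{y_u}.$$

*Proof:* For $k\in\mathbb Z$, let $\Pi(k)=\sum_{i=1}^dq^{k_i}$, where the integers $k_i$ have sum $k$ and differ by at most one.

Suppose that the last accepted packet of $f$ in the block raises a counter to $h$. Then $y\ge h-1$ on $e_f$, and some number $j\ge1$ of these counters have $y_u\ge h$. The increments made by $f$ occupy at most $s$ distinct pairs (counter $u$, new value), with new value at most $\min(y_u,h)$. Taking the $s$ highest pairs bounds the increase by $q^{h-1}(\Pi(j)-\Pi(j-s))$. On the other hand, the sum in the statement is at least $q^{h-1}(\Pi(j)-q)$. It thus suffices to show that

$$\Pi(j-s)-q>q^{-w}\big(\Pi(j)-q\big),\qquad1\le j\le d.$$

For $j=1$ this reads $\sum_iq^{1-a_i}-q>(d-1)q^{-w}$, which holds because $q<\theta$. Finally,

$$\Pi(j-s)-q^{-w}\Pi(j)=\Pi(j-s)-\Pi(j-dw)$$

is nondecreasing in $j$, since $\Pi$ is convex and $s\le dw$. ∎

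Choose $\xi$ in (4) small enough, and $\beta<1$ close enough to $1$, that

$$\chi'=\chi(1+\xi)/\beta<1-q^{-w}.$$

Fix a small $\delta>0$, and put $h_0=\lceil\delta C\rceil$ and $\rho=\lceil C\log q/\log(1/\beta)\rceil$.

A flow is *high* if one of its packets in the last $T$ blocks finds all its counters at $h_0$ or above in $Z$. Put $V_0=e_{f_0}$ and $\mathcal F_0=\emptyset$. For $j\ge1$, let $\mathcal F_j$ be the set of high flows other than $f_0$ which meet $V_{j-1}$. Let $V_j$ be the union of $V_0$ and their counters.

*Lemma 6:* If the blocks are good and a counter of $f_0$ reaches $C-w-\Delta$ in $Z$ during the last block, then $|V_\rho|\ge q^{C-h_0}/\kappa$.

*Proof:* We may assume that $|V_\rho|\le\eta m$. For $u\in V_\rho$, let $|u|$ be the least $j$ with $u\in V_j$, and put

$$\phi_u=\beta^{|u|}q^{(Z_u-h_0)^+},\qquad\Phi=\sum_{u\in V_\rho}\phi_u.$$

Consider one of the last $T$ blocks. Only high flows increase $\Phi$. Those not contained in $V_\rho$ meet it only at counters with $|u|=\rho$. Together they add at most $\beta^\rho q^C|V_\rho|\le|V_\rho|$.

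On a high flow contained in $V_\rho$, the weights $\beta^{|u|}$ differ by at most a factor $\beta^{-1}$. By Lemma 5, this flow adds at most

$$\frac{\chi}{\beta}\Big(\sum_{u\in e_f}\phi_u-\max_{u\in e_f}\phi_u\Big)=\frac\chi\beta\int_0^\infty\big(|e_f\cap\{\phi>t\}|-1\big)^+dt,$$

where $\phi$ is evaluated at the end of the block. By (4), the values of $\Phi$ at the ends of the blocks satisfy

$$(1-\chi')\Phi_i\le q^{-w}\Phi_{i-1}+2|V_\rho|.$$

Initially $\Phi\le q^C|V_\rho|$. After $T=C^2$ steps, we therefore have $\Phi\le\kappa|V_\rho|$. But the final value is at least $q^{C-w-\Delta-h_0}$. ∎

Put $n=\lceil q^{(1-3\delta)C}\rceil$, and fix $\gamma\in(0,1)$ so small that $(1+\gamma)^\rho\le q^{\delta C}$ for large $C$. In the situation of Lemma 6, $|\mathcal F_\rho|>n(1+\gamma)^\rho$. So there is a first $j<\rho$ with

$$|\mathcal F_{j+1}\setminus\mathcal F_j|\ge\gamma(|\mathcal F_j|+n),$$

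and for this $j$ we have $|\mathcal F_j|+n\le n(1+\gamma)^\rho\le q^C$. We obtain a *witness*, made of distinct flows:

- a *trunk* of $k\le q^C-n$ flows which, together with $f_0$, form a connected hypergraph on a set $I$ of counters;
- $\ell=\lceil\gamma(k+n)\rceil$ further flows, called *twigs*, which all meet $I$ and are all high.

### F. Probability of a witness

Put $\zeta=e^{\sqrt C}$.

*Lemma 7:* Fix the identities of the trunk flows and of the twigs. Condition on the counters of $f_0$ and of the trunk, and on the event that each twig meets $I$. The conditional probability that all blocks are good and all twigs are high is at most $(\kappa/\zeta)^\ell$.

*Proof:* By (2), $\alpha=(d-1)x/s-1$ is positive. Fix $J$ with $(J-2)\alpha>x/s+1$, and put

$$k_0=\lfloor m\zeta^{-J}\rfloor,\qquad M=\lceil\zeta k_0/\ell\rceil.$$

Here $k_0=m^{1-o(1)}$, whereas $\ell$ and $|I|$ are $m^{o(1)}$. In particular, $\zeta k_0\le\ell M\le2\zeta k_0$.

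We build an *enlarged traffic*. Delete $f_0$ and the trunk. Replace each twig by $M$ copies, hashed independently with its conditional law. Each packet of the twig is replaced by one packet of each copy, with the same priority. The remaining flows, called *ordinary*, are unchanged.

Every selection of one copy per twig, with $f_0$ and the trunk restored, gives a system with the original conditional law. It therefore suffices to bound the expected proportion of the $M^\ell$ selections for which the event occurs. There are three steps.

*1) Small sets contain few flows.* Let $B\supset I$ have size $b\in[k_0,\zeta^2k_0]$. A copy lies in $B$ with probability at most

$$\frac{|I|\binom{b-1}{d-1}}{|I|\binom{m-|I|}{d-1}}\le(2b/m)^{d-1}.$$

There are $O(Tm)$ ordinary flows. So the number of flows of the enlarged traffic inside $B$ is a sum of independent indicators, with mean at most $\kappa\zeta b(b/m)^{d-1}$. By Chernoff's inequality, the probability that it reaches $xb/s$ for some such $B$ of size $b$ is at most

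$$\Big[\frac{em}{b}\big(\kappa\zeta(b/m)^{d-1}\big)^{x/s}\Big]^b\le\big[\kappa\zeta^{x/s-(J-2)\alpha}\big]^b\le4^{-b}.$$

Except with probability $2^{-k_0}$, we therefore have

$$\text{each }B\supset I\text{ with }k_0\le|B|\le\zeta^2k_0\text{ contains fewer than }x|B|/s\text{ flows.}\tag{7}$$

Assume (7). Assume also that the ordinary flows satisfy (3) in every block, since otherwise no selection has only good blocks.

*2) A small set absorbs all overloads.* Start from $B=I$. As long as some set $A$ violates (5) in some block of the enlarged traffic, replace $B$ by $A\cup B$. Each step brings in more than $x'|A|/s$ flows. So $B$ always contains at least $x'(|B|-|I|)/s$ flows.

If $|B|<k_0$ before a step, then

$$x'|A|<x(|A|+k_0)+s\ell M,$$

so $|A\cup B|\le\kappa\zeta k_0\le\zeta^2k_0$. Since $|I|=o(k_0)$, reaching size $k_0$ would contradict (7). The procedure thus stops with $|B|<k_0$, and (5) then holds in every block.

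*3) Few copies can be high.* Run the filter of Lemma 3 on the enlarged traffic, starting from $\infty$ on $B$ and from $C$ elsewhere. By Lemma 1 it dominates the filter $Z$ of every selection, because the deleted flows lie inside $B$. By Lemma 3, at most $\kappa Tmq_0^{-h_0}\le k_0$ counters outside $B$ reach $h_0$ during the last $T$ blocks.

There is therefore a set $B'\supset B$ of size $2k_0$ which contains all the high flows of all the selections. Let $M_i$ be the number of copies of twig $i$ inside $B'$. By (7), $\sum_i M_i\le2xk_0/s$. The proportion of selections in which all twigs are high is at most

$$\prod_{i=1}^\ell\frac{M_i}M\le\Big(\frac{2xk_0}{s\ell M}\Big)^\ell\le(\kappa/\zeta)^\ell.$$

As $2^{-k_0}\le\zeta^{-\ell}$, the lemma follows. ∎

*Proof of Theorem 1, part 1:* The $2T$ blocks contain $Q=O(Tm)$ flows. A flow meets a given flow with probability at most $d^2/m$. By Cayley's formula, the expected number of sets of $N$ flows which form a connected hypergraph with $f_0$ is at most

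$$\binom QN(N+1)^{N-1}(d^2/m)^N\le(\kappa T)^N.$$

Such a set can be split into a trunk and twigs in at most $2^N$ ways. Here $N=k+\ell\le(1+1/\gamma)\ell$, and $\zeta$ grows faster than every power of $T$. By Lemma 7, the probability that the blocks are good and a witness exists is at most

$$\sum_k(\kappa T)^{k+\ell}(\kappa/\zeta)^\ell\le q^C2^{-\gamma n}\le\exp\big(-q^{(1-4\delta)C}\big).$$

By (6) and Lemma 6, an alarm requires a witness or a block which is not good. The latter has probability at most $\kappa C^2/m$. Taking $q$ close to $\theta$ and $\delta$ small ends the proof. ∎

## III. A traffic which attains the bound

This section proves part 2 of Theorem 1. For finite $w$ we use the cyclic traffic and put $H=C+\Delta+w+2$. For $w=\infty$ we use a single round with $F=\lfloor(R-1)/s\rfloor$ flows, which causes no refreshment, and put $H=C+1$. We construct a tree component which must overflow, and then count its occurrences.

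### A. The tree

Each edge has one parent counter, $d-1$ child counters, a *top* $h$ and a *type* $i\in\{1,\dots,d\}$. Its children are indexed by $j\ne i$, and its ties go to the parent first. Suppose that the parent is at $h-a_i$ and child $j$ is at $h-a_j$. Since $\sum_j a_j=s+d-1$, a burst brings the children to $h-1$ and the parent to $h$. We say that the edge *covers* the interval $(h-a_i,h]$ of its parent.

Start from a root counter, and cover $(-\infty,H]$ by consecutive edges of type 1. Then treat recursively each child $j$ of an edge with top $h$, as follows.

- Tile $(h-1-w,\,h-a_j]$ by edges having this counter as their parent. This is possible by (A).
- If $w$ is finite and the depth of the counter is a multiple of a large constant $L$, add an edge of type 1 with top $h-1-w$.

Edges with top $h\le0$ are omitted throughout. Tops decrease along branches, so the tree has at most $H$ generations.

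Give an edge the weight $\theta^h-\theta^{h-a_i}$, which is at least $\theta-1$. By (1), the tiling edges of its children have total weight at most

$$\sum_{j\ne i}\big(\theta^{h-a_j}-\theta^{h-1-w}\big)=\theta^h-\theta^{h-a_i}.$$

The first generation has weight at most $\theta^H$. The additional edges multiply the weight by at most $1+d\theta/(\theta-1)$ once every $L$ generations. For $L$ and then $C$ large, the number $N$ of edges thus satisfies

$$N\le\theta^{(1+\varepsilon/2)C}.\tag{8}$$

### B. The tree overflows

*Lemma 8:* Suppose that the tree is a component of the hypergraph, that its flows send in order of nondecreasing top, and that its ties are broken as prescribed during $C^3$ rounds. For finite $w$, suppose also that the first $C^3$ blocks are good. Then a packet of the tree is rejected during these rounds.

*Proof:* Suppose that none is rejected. The bursts described above define a *schedule* of values for each counter during a round. A counter starts at the lower end of its lowest retained interval, or at $h-a_j$ if it has none. All starting values are below $H$.

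If $w=\infty$, all starting values are nonpositive. By Lemma 1 the root reaches $H>C$, which is impossible.

Let $w$ be finite, and number the rounds from zero. Use the values $Y=X+\nu$ of Lemma 4, and put $U=Y-kw+\Delta$ during round $k$. By that lemma, $U\ge0$. Between rounds, $U$ decreases by $w$.

Consider an auxiliary system in which each counter is either on schedule or *late*, meaning one below it. Bursts follow the min-rule, and by Lemma 1 they preserve this description. Suppose that $t\ge1$ counters of an edge are late before its burst. Afterwards the sum of its counters is $d(h-1)+1-t$, so none has reached $h$. Hence the parent and exactly $t-1$ children are late.

Call a counter *free* if its starting value is nonpositive or if it has an additional edge. Every counter whose depth is a multiple of $L$ is free. Between rounds, the auxiliary system puts the free counters on schedule. Every other counter keeps its status, its scheduled value dropping by exactly $w$.

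Let $\Xi$ be the state of this system. For any integer $b\ge0$, the inequality $U\ge\Xi-b$ is preserved. For bursts this is Lemma 1. For a free counter between rounds, either we use $U\ge0$, or its scheduled value drops by at least $w+1$.

We claim that, starting with all counters late, the system begins a round with none late after at most $\kappa H$ rounds. Let $u$ have depth divisible by $L$. Consider the sum of the distances from $u$ to its late strict descendants. This sum never increases. A burst below $u$ decreases it exactly when the parent is on schedule and some child is late.

After the first round, $u$ begins each round on schedule. If the sum is positive, take a highest edge below $u$ with a late child. Either the sum decreases before the burst of this edge, or its parent is still on schedule and the burst decreases the sum. So a positive sum decreases in every round.

Once no counter more than $L$ generations below $u$ is late, the sum is at most a constant depending on $L$, or at most $\kappa H$ if $u$ is the root. Proceeding upwards, $L$ generations at a time, proves the claim.

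Apply the claim successively with $b=H-1,\dots,0$. After at most $\kappa H^2<C^3-1$ rounds, $U$ is at or above the schedule. In the next round, numbered $k$, the root reaches $U\ge H$. Since $\nu\le(k+1)(w+s/R)\le(k+1)w+1$, its true value is at least $H-\Delta-w-1>C$. This is a contradiction. ∎

### C. Counting the trees

Choose $N$ flows and assign them to the edges in the required order. Then choose the $(d-1)N+1$ counters. By (8), $N=m^{o(1)}$, so all other flows avoid these counters with probability at least $e^{-\kappa N}$. The ties are as prescribed with probability at least $(d!)^{-sC^3N}$. The expected number of components with the required shape, order and ties is therefore at least

$$(F/N)^N(m/2)^{(d-1)N+1}m^{-dN}e^{-\kappa C^3N}\ge me^{-\kappa C^3N}.$$

These components are disjoint, so there are at most $m$ of them. By Lemmas 2 and 8, the expected number of alarms in the first $C^3$ rounds is at least $me^{-\kappa C^3N}-\kappa C^3$. These rounds contain at most $C^3sF$ packets, and $F$ is of order $m$. Dividing and using (8) proves part 2. ∎

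## IV. Discussion

*The number of hash functions.* In [1], the size $K$ of an elephant is prescribed and $C=K/d$. More choices thus come with a lower alarm level. For mice of size at most $s$, write $\theta_d=\theta(s,\infty)$. For every $r<1$, Theorem 1 gives

$$\log\log\frac1{\limsup_mp_m(\lceil K/d\rceil)}\sim K\,\frac{\log\theta_d}{d}\qquad(K\to\infty).$$

For $s=1$ we have $\theta_d=d$, and the best choice is $d=3$. For $s=4$ the coefficient is as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $d^{-1}\log\theta_d$ | 0.141 | 0.183 | 0.209 | 0.220 | 0.222 | 0.219 |

By this criterion, three hash functions beat two for every $s$. Indeed, (1) gives $\theta_3^{1/3}\ge3^{1/(s+2)}$ and $\theta_2^{1/2}\le2^{1/(2\lceil s/2\rceil)}$. This settles every case except $s=2$, where $\theta_2$ is the golden ratio and is smaller than $\sqrt3$. Since the lower bound uses mice sent one after another, interleaving does not worsen the exponent.

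*The filling threshold.* For mice of bounded size, $r$ has no effect on the exponent. For persistent flows, it determines which rates are tolerated. When $r\le1/d$, every rate below $d-1$ packets per period is tolerated. When $r>1/d$, some of these rates can produce a nonvanishing proportion of alarms, whatever the capacity. The flows concerned are long but slow, so their alarms are false with respect to rate and not to total size. For $d=2$, the transition occurs at $r=50\%$. This is also the value recommended from experiments in [1], although our asymptotic results give no numerical guarantee at $K=20$.

*A fixed clock.* Consider the following form of the model of [8]. There are $m$ queues of capacity $C$, and each key has $d$ fixed random choices. At each step, at most $m$ distinct keys are requested, in a sequence chosen independently of these choices. A request joins the shortest of its queues, with random ties, and is rejected if that queue is full. At the end of the step, each queue serves up to $g$ requests.

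*Proposition 2:* For fixed $d,g\ge2$, the worst-case probability that a request is rejected satisfies the bounds of parts 1 and 2 of Theorem 1, where $\theta>1$ solves

$$\theta=d-(d-1)\theta^{-g}.$$

*Proof:* This system is the periodic filter with $s=1$, $w=g$ and $\lambda=1$. For $d=2$, the strict decrease of $\varrho(c)/c$ gives $\varrho(1)<2\varrho(1/2)=2$. Further choices can only reduce $\varrho$. So (2) can be satisfied, and (A) holds since $s=1$. Lemma 4 is not needed, because the clock is exact. The remaining proofs apply with $\Delta=0$ and $F=m$. ∎

For $d=2$, the equation becomes $\theta^g=\theta^{g-1}+\dots+1$. The constant is thus the golden ratio for $g=2$ and the tribonacci constant for $g=3$. Such constants arise in [7] from asymmetric tie-breaking. Here ties are uniform, and the constants come from the repeated use of the same choices.

## V. Conclusion

Under ideal hashing, the adaptive filter keeps a doubly exponential alarm bound for every packet order fixed in advance, at all rates below $\sigma^*$ and at no rate above it. Equation (1) gives the exact constant under condition (A), which covers all mice of bounded size. When (A) fails, only the upper bound is proved. The exact constant in that case, and the behavior at $s/w=\sigma^*$, remain open.
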